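# Sharp minimax asymptotics on the boundaries of the Ingster–Suslina classification for Besov bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian sequence with mean $v$ is observed. The hypothesis $v=0$ is tested against a Besov body $B_{q,t;s}(R/\varepsilon)$ from which a Besov body $B_{p,h;r}(\rho_\varepsilon/\varepsilon)$ is removed, with $R$ fixed and $\varepsilon\to0$. Ingster and Suslina divided the space of parameters $(p,q,r,s)$ into regions with different types of asymptotics. For Besov bodies their classification leaves out the boundaries between the nontrivial regions. We treat all these boundaries, for all fine indices $0<h,t\le\infty$. The answer depends on two effective indices $P$ and $H$. For $P<\infty$ we find the minimax second kind error up to $o(1)$. It has one of two Gaussian forms when $H<\infty$, and a degenerate form with an iterated logarithm when $H=\infty$. For $P=\infty$ we find the critical radius with its exact constant, which is an $L_H$-norm of the sparse detection boundary taken over resolution levels. Tests attaining the bounds are given explicitly.

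**AMS Subject Classification.** 62G10, 62G20.

**Keywords and phrases.** Minimax hypothesis testing, Besov bodies, sharp asymptotics, fine indices, sparse detection boundary.

## 1. Introduction

### 1.1. Setting

The observations are
$$X_{jl}=v_{jl}+\xi_{jl},\qquad j\ge1,\quad 1\le l\le 2^j,$$
where the $\xi_{jl}$ are independent standard Gaussian variables and $v\in l_2$. We write $v_j, X_j\in\mathbb R^{2^j}$ for the $j$-th levels. For $\alpha\in(0,1)$ and an alternative $V_\varepsilon\subset l_2$, the minimax second kind error is
$$\beta_\varepsilon(\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V_\varepsilon}E_v(1-\psi)\in[0,1-\alpha].$$
The infimum is over randomized tests, and a supremum over the empty set is $0$. As usual, $\Phi$ is the standard Gaussian distribution function and $\Phi(T_\alpha)=1-\alpha$.

### 1.2. Alternatives

For $0<p,h\le\infty$ and real $r$ put
$$f_{r,p,h}(v)=\big\|\,(2^{jr}\|v_j\|_p)_{j\ge1}\big\|_h .$$
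We study the alternatives
$$V_\varepsilon=\{v\in l_2:\ f_{r,p,h}(v)>A,\ \ f_{s,q,t}(v)\le B\},\qquad A=\rho_\varepsilon/\varepsilon,\quad B=R/\varepsilon .$$
The parameters $\kappa=(p,q,r,s)$, $h$, $t$ and $R>0$ are fixed, and $\rho_\varepsilon>0$ is arbitrary. In the wavelet form of the white noise model, $V_\varepsilon$ is a Besov ball with a small Besov ball removed.

### 1.3. Discussion

The main result of Ingster and Suslina [10] is a partition of the set of parameters $\kappa$ into a classical region $C$, a trivial region $T$, a degenerate region $D$ and two Gaussian regions $G_1,G_2$. For ellipsoids they also find sharp asymptotics on the boundary sets $G_3,G_4,G_5$. For Besov bodies they obtain rates inside the regions, where $h$ and $t$ do not affect the rate. Remark 3.3 of [10] announces, without proof or exponents, that on $G_3$–$G_5$ the rates contain powers of the logarithm depending on $h,t$. On the boundary between $D$ and $G_2$, their upper bound is proved only for $hq\ge pt$, and its constant does not match the lower bound.

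Sharp results for Besov bodies with an $L_2$-ball removed are in [9], and for a different description of the Besov ball in Ermakov [3]. Rates under $L_p$-separation are in Lepski and Spokoiny [13]. In [11, 12], Ingster and Suslina extend the sharp asymptotics of [10] to Besov norms. To our knowledge these two works do not cover the boundaries for general $h,t$, although we have not been able to compare with them in detail. The reduction to a convex extreme problem in [10] requires $h\le p$ and $t\ge q$. Among the three types in Theorems 1 and 2 below, only the one in Theorem 1(a) occurs under that restriction.

This paper completes the classification for Besov bodies and gives sharp asymptotics on every remaining boundary. The mechanism is as follows. On a boundary, about $\log\varepsilon^{-1}$ resolution levels are equally unfavourable. When $P<\infty$, each of them acts as a single Gaussian observation, so a second detection problem arises whose coordinates are the levels. The fine indices decide whether the least favourable signal occupies all $N$ of these levels, about $\sqrt N$ of them, or only one.

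Several ingredients are borrowed.

- The three-point priors, the statistics built on $\cosh$, and their extremal property come from Ingster [7] and from [10]. In Theorem 1(b) we apply a one-sided version of this construction to the levels.
- The degenerate limit for one signal among many goes back to Burnashev and Begmatov [1] and to [7].
- Mixing over levels, and the resulting iterated logarithm, are familiar from adaptive testing (Spokoiny [14]). Here all parameters are known.
- The function $\varphi$ in Theorem 3 is the detection boundary of Ingster [8] and Donoho and Jin [2]. Our counting test is a one-threshold form of their procedures.
- Gaussian approximation of blocks followed by sparse detection across blocks is used in another model by Gayraud and Ingster [5].

### 1.4. Structure of the paper

Section 2 describes the boundaries, Section 3 states the results, and Section 4 defines the tests. Section 5 reduces the problem to a window of levels. The cases $P<\infty$ and $P=\infty$ are proved in Sections 6 and 7.

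Throughout, $C$ and $c$ denote positive constants that do not depend on $\varepsilon$, $j$ or $v$, and
$$L=\log B,\qquad \ell=\log_2B .$$

## 2. Boundary sets and effective indices

Put $r_p=\min\{1/4-1/p,\,-1/(2p)\}$, so that the classical region is $r<r_p$. Define
$$\bar s_0=s,\qquad \bar s_1=s+\frac1{2q},\qquad \bar s_2=s+\frac1q-\frac14,$$
and define $\bar r_0,\bar r_1,\bar r_2$ in the same way from $(r,p)$. We consider four families of parameters. To each we attach a number $\theta\in[0,1)$, an index $P$ and an interval $[x_-,x_+]$.

**(B1)** $p<\infty$, $r=r_p$ and $\bar s>0$, where $\bar s=\bar s_2$ for $p<2$, $\bar s=\bar s_1$ for $p>2$, and $\bar s=\min(\bar s_1,\bar s_2)$ for $p=2$. Put
$$\theta=0,\qquad P=p,\qquad x_-=0,\qquad x_+=1/\bar s .$$

**(B2)** $p$ lies strictly between $2$ and $q$, $\ \bar r_1\bar s_2=\bar r_2\bar s_1$, and $\bar s_1,\bar s_2>0$. Put
$$\theta=\frac{1/p-1/2}{1/q-1/2},\qquad P=2,\qquad x_-=\frac1{\max(\bar s_1,\bar s_2)},\qquad x_+=\frac1{\min(\bar s_1,\bar s_2)} .$$

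**(B3)** $p=\infty$, $r=0$ and $s>0$. Put
$$\theta=0,\qquad P=\infty,\qquad x_-=0,\qquad x_+=1/s .$$

**(B4)** $q<p<\infty$ and $rp=sq>0$. Put
$$\theta=q/p,\qquad P=\infty,\qquad x_-=1/\bar s_1,\qquad x_+=1/s .$$

In all four cases
$$\frac1p=\frac\theta q+\frac{1-\theta}P,\qquad r=\theta s+(1-\theta)r_P. \tag{2.1}$$
Thus $(r,p)$ is obtained by interpolating between $(s,q)$ and the point $(r_P,P)$ on the edge of the classical region. The effective fine index $H\in(0,\infty]$, the effective radius $W$ and the effective number of levels $N$ are defined by
$$\frac1H=\frac{(1/h-\theta/t)_+}{1-\theta},\qquad A=B^\theta W^{1-\theta},\qquad N=(x_+-x_-)\,\ell. \tag{2.2}$$

**Remark 2.1.** These families are the boundaries of the partition in [10]. For finite $p$, (B1) is $G_4\cup G_5$. The family (B3) separates $C$ from $D$, and (B4) separates $D$ from $G_2$.

The family (B2) is $G_3$, which is the nontrivial part of $\{I=0,\ r>r_p\}$ with $p=q=2$ excluded. Here $I$ is a positive multiple of $\bar r_1\bar s_2-\bar r_2\bar s_1$. Indeed, on this surface $p\ne2$, and $p=q$ forces $s=r$. If $q=2$, then $\bar s_1=\bar s_2=0$. In the remaining cases $(\bar r_1,\bar r_2)=\theta(\bar s_1,\bar s_2)$, with $\theta$ given by the formula in (B2). At a point outside (B2) these relations give $\bar s_2\le\bar r_2$ if $p<q$, and they give $\bar s_1\le\bar r_1$ and $q\bar s_1\le p\bar r_1$ if $p>q$. Such a point belongs to $T$ by the inequalities in [10, Sect. 2.2].

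Every other $\kappa$ is covered, at the level of rates, by Theorems 1–3 and 5 of [10].

## 3. Types of asymptotics

### 3.1. Gaussian types

For $P<\infty$ put
$$m=\max(P,2),\qquad c_m=\inf_{z>0}\frac{\sqrt2\,\sinh(z^2/2)}{z^m},\qquad U=c_mW^m,\qquad \gamma=H/m .$$
One has $c_2=1/\sqrt2$, and for $m>2$ the infimum is attained at some $z_m>0$. For $1<\gamma<\infty$ put
$$d_\gamma=\min_{\tau>0}\ \tau^{-\gamma}\big(e^{\tau^2}-1\big)^{1/2},$$
and let $\tau_\gamma$ be a minimizer.

**Theorem 1.** *Let $\kappa$ satisfy (B1) or (B2), and let $H<\infty$. Then*
$$\beta_\varepsilon(\alpha)=\Phi(T_\alpha-u_\varepsilon)+o(1),$$
*where*

(a) $u_\varepsilon=U\,N^{1/2-1/\gamma}$ *if $H\le m$;*

(b) $u_\varepsilon=d_\gamma\,U^{\gamma}N^{-1/2}$ *if $m<H<\infty$.*

### 3.2. Degenerate type

**Theorem 2.** *Let $\kappa$ satisfy (B1) or (B2), and let $H=\infty$, that is, $1/h\le\theta/t$. Then*
$$\beta_\varepsilon(\alpha)=(1-\alpha)\,\Phi\big(\sqrt{2\log N}-U\big)+o(1).$$

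### 3.3. Threshold type

For $0\le y\le x/2$ put
$$\varphi(x,y)=\begin{cases}x-2y,& x/4\le y\le x/2,\\[2pt] 2(\sqrt x-\sqrt y)^2,& 0\le y\le x/4.\end{cases}$$
Let $y(x)=0$ in case (B3) and $y(x)=q(1-sx)$ in case (B4). Write $\varphi(x)=\varphi(x,y(x))$. This function is continuous and increasing on $[x_-,x_+]$, with $\varphi(x_-)=0$ and $\varphi(x_+)=2/s$. Put
$$W^*=L^{1/2}\,\ell^{1/H}\,\big\|\sqrt\varphi\,\big\|_{L_H[x_-,x_+]}. \tag{3.1}$$

**Theorem 3.** *Let $\kappa$ satisfy (B3) or (B4), and let $0<h,t\le\infty$. Then*
$$\beta_\varepsilon(\alpha)\to0\ \text{ if }\ \liminf W/W^*>1,\qquad \beta_\varepsilon(\alpha)\to1-\alpha\ \text{ if }\ \limsup W/W^*<1 .$$

Theorem 3 gives the exact constant. It does not describe the error probability when $W/W^*\to1$.

### 3.4. Critical radii

By (2.2), $\rho_\varepsilon=R^\theta(\varepsilon W)^{1-\theta}$. The three theorems therefore have the following consequence.

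**Corollary 3.1.** *Under any of (B1)–(B4), put $\rho^*_\varepsilon=R^\theta(\varepsilon W_\varepsilon)^{1-\theta}$, where $W_\varepsilon$ is given by the table.*

| Case | $W_\varepsilon$ |
|---|---|
| $P<\infty,\ H\le m$ | $(\log\varepsilon^{-1})^{1/H-1/(2m)}$ |
| $P<\infty,\ m<H<\infty$ | $(\log\varepsilon^{-1})^{1/(2H)}$ |
| $P<\infty,\ H=\infty$ | $c_m^{-1/m}(2\log\log\varepsilon^{-1})^{1/(2m)}$ |
| $P=\infty$ | $(\log2)^{-1/H}\Vert\sqrt\varphi\Vert_{L_H[x_-,x_+]}(\log\varepsilon^{-1})^{1/2+1/H}$ |

*In the first two rows, $\beta_\varepsilon(\alpha)\to0$ iff $\rho_\varepsilon/\rho_\varepsilon^*\to\infty$, and $\beta_\varepsilon(\alpha)\to1-\alpha$ iff $\rho_\varepsilon/\rho^*_\varepsilon\to0$. In the last two rows, $\beta_\varepsilon(\alpha)\to0$ if $\liminf\rho_\varepsilon/\rho^*_\varepsilon>1$, and $\beta_\varepsilon(\alpha)\to1-\alpha$ if $\limsup\rho_\varepsilon/\rho^*_\varepsilon<1$.*

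**Remark 3.1.** If $h=p$ and $t=q$, then $H=P$, and the first row gives the ellipsoidal rates (3.21)–(3.23) of [10]. The first two rows supply the exponents alluded to in Remark 3.3 of [10]. The third row shows that the extra factor is not always a power of $\log\varepsilon^{-1}$.

**Remark 3.2.** In case (B4) with $hq\ge pt$ we have $H=\infty$ and $W_\varepsilon^2=(2/s)\log\varepsilon^{-1}$, which is the constant known for ellipsoids. If $hq<pt$, the degenerate rate is exceeded by the factor $(\log\varepsilon^{-1})^{1/h-q/(pt)}$. So the restriction $hq\ge pt$ imposed on this boundary in Theorem 7 of [10] is necessary. It should also replace the restriction $q\ge t$ in Theorem 3 of that paper.

## 4. Test procedures

Put $K=\lceil(\log\log\ell)^2\rceil$ and define the window
$$\mathcal J=\{j:\ \max(K,\,x_-\ell-\sqrt\ell)\le j\le x_+\ell+\sqrt\ell\},\qquad M=|\mathcal J|\sim N .$$
The preliminary test $\psi_0$ rejects if, for some $j\ge1$,
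$$\|X_j\|_\infty>2\sqrt{j+K}\qquad\text{or}\qquad\|X_j\|_2^2-2^j>(j+K)2^{j/2}.$$

### 4.1. The case $P<\infty$

Let
$$g_z(x)=\frac{e^{-z^2/2}\cosh zx-1}{\sqrt2\,\sinh(z^2/2)}\quad(z>0),\qquad g_0(x)=\frac{x^2-1}{\sqrt2}.$$
For a standard Gaussian $\xi$, the variable $g_z(\xi)$ has mean $0$ and variance $1$, and it is at least $-1/\sqrt2$. Its fourth moment is bounded when $z$ stays bounded. Take $g=g_0$ if $m=2$ and $g=g_{z_m}$ if $m>2$. Put
$$S_j(X)=2^{-j/2}\sum_lg(X_{jl}),\qquad \eta_j=2^{-j/12},\qquad Y_j=S_j(X)-\eta_j\quad(j\in\mathcal J).$$
Define a coordinatewise nondecreasing test $\chi(Y)$ as follows.

- If $\gamma\le1$, reject when $M^{-1/2}\sum_jY_j>T_\alpha$.
- If $1<\gamma<\infty$, take $\tau=\tau_\gamma$ and reject when $\max_jY_j>2\sqrt{\log M}$ or
$$Q(Y):=\big(M(e^{\tau^2}-1)\big)^{-1/2}\sum_j\big(e^{\tau Y_j-\tau^2/2}-1\big)>T_\alpha .$$
- If $\gamma=\infty$, reject when $\max_jY_j>\sqrt{2\log M}$, and otherwise reject with probability $\alpha$.

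### 4.2. The case $P=\infty$

Fix $\delta>0$. For $j\in\mathcal J$ let $x_j$ be the point of $[x_-,x_+]$ nearest to $j/\ell$, and put
$$\sigma_j=\min\big(2\sqrt{\varphi(x_j)},\,\sqrt{2x_j}\big),\qquad\omega_j=x_j/2-\sigma_j^2/4\ge0 .$$
Let $C_j$ be the number of indices $l$ with $|X_{jl}|>(\sigma_j+\delta/2)\sqrt L$. The test $\chi_\delta$ rejects if
$$C_j-E_0C_j>B^{\omega_j-\delta^2/32}\quad\text{for some }j\in\mathcal J.$$

**Theorem 4.**

1. *Under (B1) or (B2), the test $\max(\psi_0,\chi(Y))$ does not depend on $\rho_\varepsilon$. Its first kind error is at most $\alpha+o(1)$, and its second kind error on $V_\varepsilon$ is at most $\beta_\varepsilon(\alpha)+o(1)$.*
2. *Under (B3) or (B4), if $\liminf W/W^*>1$ and $\delta$ is small enough, both errors of $\max(\psi_0,\chi_\delta)$ tend to $0$.*

A test of level $\alpha+o(1)$ is brought to level $\alpha$ by multiplying it by a factor $1-o(1)$. So the error bounds proved for these tests give the upper bounds in Theorems 1–3.

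## 5. Reduction to the window

The minimax error, and the maximal error of any fixed test, are nonincreasing in $A$. The limits in Theorems 1 and 2 are continuous functions of $u_\varepsilon$ and of $U-\sqrt{2\log N}$ respectively, and they decrease from $1-\alpha$ to $0$. By monotonicity it suffices to prove these theorems when
$$u_\varepsilon=u\in(0,\infty),\qquad\text{respectively}\qquad U-\sqrt{2\log N}=u\in\mathbb R,$$
with $u$ independent of $\varepsilon$. Likewise, in Theorem 3 we may take $W=(1\pm\delta_0)W^*$ with fixed $\delta_0\in(0,1)$. We make these assumptions from now on. They imply
$$W\ge\ell^{c}\ \text{ if }H<\infty,\qquad W\ge(\log\ell)^c\ \text{ if }H=\infty. \tag{5.1}$$

For a sequence $v$ write
$$a_j=2^{jr}\|v_j\|_p,\qquad b_j=2^{js}\|v_j\|_q,\qquad w_j=2^{jr_P}\|v_j\|_P,$$
and let $v^{\mathcal J}$ be the restriction of $v$ to the levels in $\mathcal J$. By (2.1) and Hölder's inequality,
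$$a_j\le b_j^\theta w_j^{1-\theta}, \tag{5.2}$$
with equality if all nonzero coordinates of $v_j$ have the same modulus. Since $1/h\le\theta/t+(1-\theta)/H$, a second use of Hölder's inequality gives
$$f_{s,q,t}(v)\le B\quad\Longrightarrow\quad f_{r,p,h}(v^{\mathcal J})\le B^\theta\,\|(w_j)_{j\in\mathcal J}\|_H^{1-\theta}. \tag{5.3}$$
We also use the fact that $f_{r,p,h}^{\,\min(1,p,h)}$ is subadditive.

Put $D_j=3\sqrt{j+K}$. Call $v$ *quiet* if $\|v_j\|_\infty\le D_j$ and $\|v_j\|_2\le D_j2^{j/4}$ for all $j$.

**Lemma 5.1.** *One has $E_0\psi_0\to0$, and $E_v\psi_0\to1$ uniformly over all $v$ that are not quiet.*

*Proof.* The Gaussian tail bound and Chebyshev's inequality give
$$E_0\psi_0\le\sum_j\big(2^{j+1}e^{-2(j+K)}+2(j+K)^{-2}\big)\to0.$$
If $\|v_j\|_\infty>D_j$ for some $j$, then $\psi_0$ accepts with probability at most $\Phi(-\sqrt K)$. Suppose instead that $\|v_j\|_2^2>9(j+K)2^{j/2}$. The statistic $\|X_j\|_2^2-2^j$ has mean $\|v_j\|_2^2$ and variance $2^{j+1}+4\|v_j\|_2^2$. By Chebyshev's inequality, $\psi_0$ accepts with probability $O(1/K)$. ∎

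**Lemma 5.2.** *Uniformly over quiet $v\in V_\varepsilon$,*
$$f_{r,p,h}(v^{\mathcal J})\ge A\,\big(1-o(1/\log\ell)\big).$$

*Proof.* For $\vartheta\in[0,1)$ put $e(\vartheta)=\max_{i=0,1,2}(\bar r_i-\vartheta\bar s_i)$. We first show that
$$a_j\le D_jB^\vartheta2^{je(\vartheta)}. \tag{5.4}$$

Quietness implies $\|v_j\|_{P'}\le D_j2^{-jr_{P'}}$ for every $P'\in(0,\infty]$. For $P'\le2$ this follows by comparison with $\|v_j\|_2$, and for $P'\ge2$ by interpolation between $\|v_j\|_2$ and $\|v_j\|_\infty$.

If $1/p\ge\vartheta/q$, define $P'$ by $1/p=\vartheta/q+(1-\vartheta)/P'$. Then $\|v_j\|_p\le\|v_j\|_q^\vartheta\|v_j\|_{P'}^{1-\vartheta}$, and
$$r-\vartheta s-(1-\vartheta)r_{P'}=\max_{i=1,2}(\bar r_i-\vartheta\bar s_i).$$
If $1/p<\vartheta/q$, then $\|v_j\|_p\le\|v_j\|_q^\vartheta\|v_j\|_\infty^{1-\vartheta}$, which gives the exponent $\bar r_0-\vartheta\bar s_0$. Since $b_j\le B$ and $D_j\ge1$, (5.4) follows in both cases.

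By (2.1), $e(\theta)=0$. The indices attaining this maximum are:

- $\{2\}$ if $P<2$;
- $\{1,2\}$ if $P=2$;
- $\{1\}$ if $2<P<\infty$;
- $\{0,1\}$ if $P=\infty$.

Hence, for a small fixed $\eta>0$, we have $e(\theta+\eta)=-\eta/x_+$, and also $e(\theta-\eta)=\eta/x_-$ when $\theta>0$. Now (5.4) gives
$$a_j\le D_jB^\theta2^{-\eta(j-x_+\ell)/x_+},\qquad\text{and, if }\theta>0,\qquad a_j\le D_jB^\theta2^{-\eta(x_-\ell-j)/x_-}.$$
Therefore the levels with $j>x_+\ell+\sqrt\ell$ or $j<x_-\ell-\sqrt\ell$ have total quasi-norm $O(B^\theta2^{-c\sqrt\ell})$. For $\theta>0$ these are all the levels outside $\mathcal J$, and the lemma follows from (5.1) and subadditivity.

For $\theta=0$ we have $A=W$ and $H=h$, and the levels $j<K$ remain. By (5.4) with $\vartheta=0$, their quasi-norm is $O(K^{1/2+1/h})$. If $h<\infty$, this is $O(A\ell^{-c})$ by (5.1), and subadditivity applies again. If $h=\infty$, it is $o(A)$. In that case the supremum defining $f_{r,p,h}(v)$ is attained in $\mathcal J$, and nothing is lost. ∎

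## 6. The case $P<\infty$: proof of Theorems 1, 2 and 4(1)

### 6.1. Normal approximation

We use the mean central limit theorem of Esseen [4] (see also Goldstein [6]). Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with mean $0$ and variance $1$, and let $F$ be the distribution function of $S=n^{-1/2}\sum_i\zeta_i$. Then $\int|F-\Phi|\le CE|\zeta_1|^3n^{-1/2}$ with an absolute constant $C$. If $F$ is continuous, then $Z=\Phi^{-1}(F(S))$ is standard Gaussian and $E|S-Z|=\int|F-\Phi|$. Thus
$$E|S-Z|\le CE|\zeta_1|^3n^{-1/2}. \tag{6.1}$$

**Lemma 6.1.** *Assume in addition that $\zeta_1$ has a continuous law, $\zeta_1\ge-C_1$ and $E\zeta_1^4\le C_1$. Let $0\le\mu\le\sqrt n/(2C_1)$ and $\Lambda=\prod_i(1+\mu n^{-1/2}\zeta_i)$. Then*
$$E\big|\Lambda-e^{\mu Z-\mu^2/2}\big|\le C(1+\mu)^{3/2}e^{\mu^2/2}n^{-1/4},$$
*where $C$ depends only on $C_1$.*

*Proof.* Put $\Lambda'=e^{\mu Z-\mu^2/2}$. For $x\ge-1/2$ one has $|\log(1+x)-x+x^2/2|\le C|x|^3$. Also $E|n^{-1}\sum_i\zeta_i^2-1|\le Cn^{-1/2}$. Together with (6.1) these give
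$$E|\log\Lambda-\log\Lambda'|\le C(1+\mu)^3n^{-1/2}.$$
Next,
$$|\Lambda-\Lambda'|\le(\Lambda+\Lambda')\min(1,|\log\Lambda-\log\Lambda'|),$$
and both $E\Lambda^2$ and $E\Lambda'^2$ are at most $e^{\mu^2}$. The Cauchy–Schwarz inequality completes the proof. ∎

### 6.2. Upper bounds

By Lemma 5.1 we only need to consider quiet $v$. All estimates below are uniform in such $v$.

**Means of the level statistics.** Put $G(y)=Eg(\xi+y)$. If $m=2$, then $G(y)=y^2/\sqrt2$. If $m>2$, then
$$G(y)=\frac{\sqrt2\,\sinh^2(z_my/2)}{\sinh(z_m^2/2)}.$$
The function $x^{-m/2}\sinh(x/2)$ is minimal at $x=z_m^2$. Comparing its values at $x=z_m|y|$ and $x=z_m^2$, we get $G(y)\ge c_m|y|^m$. In both cases also $G(y)\ge cy^2$. Consequently
$$\mu_j:=E_vS_j=2^{-j/2}\sum_lG(v_{jl})\ge c_mw_j^m .$$
For $P<2$ this uses $\|v_j\|_2\ge2^{j(1/2-1/P)}\|v_j\|_P$. By Lemma 5.2 and (5.3), every quiet $v\in V_\varepsilon$ satisfies
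$$\|(\mu_j)_{j\in\mathcal J}\|_\gamma\ge U\big(1-o(1/\log\ell)\big). \tag{6.2}$$

**Comparison with a Gaussian vector.** Write $S_j(v+\xi)=S_j(\xi)+\mu_j+\Delta_j$, so that $E\Delta_j=0$. Since $|g'(x)|\le Ce^{C|x|}$,
$$E\big(g(\xi+y)-g(\xi)\big)^2\le Cy^2e^{C|y|}\le CG(y)e^{C|y|}.$$
For $j\ge K$, quietness gives $|v_{jl}|\le3\sqrt{2j}$. Hence
$$E\Delta_j^2\le Ce^{C\sqrt j}2^{-j/2}\mu_j\le2^{-j/3}\mu_j$$
for small $\varepsilon$. It follows that $|\Delta_j|\le\eta_j(1+\mu_j)$ except with probability $2^{-j/6}$.

By (6.1) there are independent standard Gaussian variables $Z_j$ such that $|S_j(\xi)-Z_j|\le\eta_j$ except with probability $C2^{-5j/12}$. Sum these probabilities over $j\ge K$, and put $\mu'_j=(1-\eta_K)\mu_j$. With probability $1-o(1)$, for all $j\in\mathcal J$,
$$Y_j\le Z_j\ \text{ if }v=0,\qquad Y_j\ge Z_j+\mu_j'-3\eta_j\ \text{ if }v\text{ is quiet}.$$
Since $\sum_{j\ge K}\eta_j^2\to0$, the shift by $(3\eta_j)$ changes the law of $Z$ by $o(1)$ in total variation. As $\chi$ is monotone, we obtain
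$$E_0\chi(Y)\le E\chi(Z)+o(1),\qquad E_v\chi(Y)\ge E\chi(Z+\mu')-o(1). \tag{6.3}$$
In each of the three cases $E\chi(Z)\to\alpha$. Because $\eta_K=o(1/\log\ell)$, the bound (6.2) also holds for $\mu'$. It remains to bound $E\chi(Z+\mu')$ from below.

**The case $\gamma\le1$.** Here
$$M^{-1/2}\sum_j\mu'_j\ge M^{1/2-1/\gamma}\|\mu'\|_\gamma\ge u-o(1).$$
So the second kind error is at most $\Phi(T_\alpha-u)+o(1)$.

**The case $1<\gamma<\infty$.** If $\|\mu'\|_\infty>3\sqrt{\log M}$, then $\chi$ rejects with probability tending to $1$. Otherwise write $Q(Z+\mu')=Q(Z)+\bar Q+\Delta$, where
$$\bar Q=\big(M(e^{\tau^2}-1)\big)^{-1/2}\sum_j(e^{\tau\mu'_j}-1),\qquad E\Delta=0,$$
$$E\Delta^2=M^{-1}\sum_j(e^{\tau\mu'_j}-1)^2\le CM^{-1/2}e^{3\tau\sqrt{\log M}}\,\bar Q=o(\bar Q).$$
By the definition of $d_\gamma$, we have $e^x-1\ge d_\gamma^2x^\gamma$ for $x\ge0$, and $(e^{\tau^2}-1)^{1/2}=d_\gamma\tau^\gamma$. Hence
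$$\bar Q\ge d_\gamma M^{-1/2}\|\mu'\|_\gamma^\gamma\ge u-o(1).$$
The variable $Q(Z)$ is asymptotically standard Gaussian, and $\Delta/(1+\bar Q)\to0$ in probability. So the second kind error is again at most $\Phi(T_\alpha-u)+o(1)$.

**The case $\gamma=\infty$.** Since $U=O(\sqrt{\log\ell})$, (6.2) gives $\|\mu'\|_\infty\ge U-o(1)$. The second kind error is at most
$$(1-\alpha)\Phi\big(\sqrt{2\log M}-U\big)+o(1),$$
and $\sqrt{2\log M}-\sqrt{2\log N}\to0$.

Finally, (6.3) and $\mu'\ge0$ show that the power is at least $\alpha-o(1)$ at every $v$. So the monotonicity argument of Section 5 applies to the test itself, for arbitrary $\rho_\varepsilon$. Together with the lower bounds below, this proves Theorem 4(1).

### 6.3. Lower bounds

If a prior $\pi$ satisfies $\pi(V_\varepsilon)\to1$ and has likelihood ratio $\Lambda$ with respect to $P_0$, then
$$\beta_\varepsilon(\alpha)\ge\inf_{E_0\psi\le\alpha}E_0\Lambda(1-\psi)-o(1). \tag{6.4}$$
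In (6.4), $\Lambda$ may be replaced by any $\Lambda'$ with $E_0|\Lambda-\Lambda'|\to0$.

Fix a small $\delta>0$ and put
$$\mathcal J_\delta=\{j:\ x_-+\delta\le j/\ell\le x_+-\delta\},\qquad M_\delta=|\mathcal J_\delta|.$$
From here on, constants may depend on $\delta$.

**Lemma 6.2.** *Fix $C_0$. Let $j\in\mathcal J_\delta$ and*
$$\ell^{-C_0}\le w\le C_0(\log\ell)^{1/(2m)},\qquad B\ell^{-C_0}\le b\le B,\qquad \mu=c_mw^m .$$
*There is a prior $\pi_j$ on level $j$ with the following properties, uniformly in $j,w,b$.*

(i) *With $\pi_j$-probability $1-O(B^{-c})$, one has $a_j>b^\theta w^{1-\theta}$ and $b_j\le b$.*

(ii) *Its likelihood ratio satisfies $E_0|\Lambda_j-e^{\mu Z_j-\mu^2/2}|=O(B^{-c})$, where $Z_j$ is a function of $X_j$ that is standard Gaussian under $P_0$.*

*Proof.* Let $n=2^j\ge B^\delta$, $\tilde w=w(1+n^{-1/8})$ and $\tilde b=b(1-n^{-1/7})$. We choose $k\le n$ and $z>0$ so that
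$$n^{r_P}k^{1/P}z=\tilde w,\qquad n^sk^{1/q}z\le\tilde b, \tag{6.5}$$
with equality in the second relation in case (B2). The first relation holds for the following choices.

- If $P<2$, take $k=n$ and $z=\tilde wn^{-1/4}$. Then $n^sk^{1/q}z=n^{\bar s_2}\tilde w$.
- If $P>2$, take $z=z_m$ and $k=\sqrt n\,(\tilde w/z)^P$. Then $n^sk^{1/q}z\le n^{\bar s_1}\ell^C$.
- If $P=2$, take $z=n^{-\nu/4}$ and $k=\tilde w^2n^{(1+\nu)/2}$ with $\nu\in(0,1)$. Then $n^sk^{1/q}z=n^{(1-\nu)\bar s_1+\nu\bar s_2}\,\tilde w^{2/q}$.

In case (B1) we have $n^{\bar s}\le B^{1-\delta\bar s}$, which gives the second relation in (6.5). For $p=2$ we fix $\nu$ so that $((1-\nu)\bar s_1+\nu\bar s_2)(x_+-\delta)<1$.

In case (B2), equality in (6.5) is an equation for $\nu$ of the form
$$(1-\nu)\bar s_1+\nu\bar s_2=\ell/j+o(1).$$
By the definition of $\mathcal J_\delta$, its solution stays in a compact subset of $(0,1)$. In all cases $\sqrt n\,\ell^{-C}\le k\le n$.

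Under $\pi_j$, let the coordinates be independent, equal to each of $\pm z$ with probability $k/(2n)$, and equal to $0$ otherwise. By Chebyshev's inequality, the number of nonzero coordinates is $k(1+O(n^{-1/6}))$ with probability $1-O(n^{-1/7})$. On this event, (6.5) and the case of equality in (5.2) give
$$b_j\le\tilde b\,(1+O(n^{-1/6}))\le b,\qquad a_j=\tilde b^\theta\tilde w^{1-\theta}(1+O(n^{-1/6}))>b^\theta w^{1-\theta}.$$
This proves (i).

The likelihood ratio is
$$\Lambda_j=\prod_l\big(1+\tilde\mu n^{-1/2}g_z(X_{jl})\big),\qquad\tilde\mu=\sqrt2\,kn^{-1/2}\sinh(z^2/2).$$
For $P>2$ we have $\tilde\mu=c_m\tilde w^m$. For $P\le2$ we have $\tilde\mu=c_2\tilde w^2(1+O(z^4))$ with $z=O(B^{-c})$. Thus $\tilde\mu=\mu+O(B^{-c})$ and $\tilde\mu^2\le C\log\ell$. Statement (ii) now follows from Lemma 6.1 and the bound
$$E\big|e^{\tilde\mu Z-\tilde\mu^2/2}-e^{\mu Z-\mu^2/2}\big|\le|\tilde\mu-\mu|.\qquad∎$$

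We build the full prior as follows. Draw a random set $\mathcal S\subset\mathcal J_\delta$. Use the priors $\pi_j$, with common $w$ and $b$, independently on the levels $j\in\mathcal S$, and put $v_j=0$ elsewhere. By (i), with probability $1-o(1)$,
$$f_{r,p,h}(v)>|\mathcal S|^{1/h}b^\theta w^{1-\theta},\qquad f_{s,q,t}(v)\le|\mathcal S|^{1/t}b, \tag{6.6}$$
provided $\mathcal S$ is nonempty. The factors in (ii) are nonnegative, have mean one, and are independent across levels. Replacing them one at a time shows that the likelihood ratio is within $O(\ell B^{-c})$ in $L_1(P_0)$ of
$$\Lambda'=E_{\mathcal S}\prod_{j\in\mathcal S}e^{\mu Z_j-\mu^2/2}.$$

**The case $\gamma\le1$.** Take $\mathcal S=\mathcal J_\delta$, $w=WM_\delta^{-1/H}$ and $b=BM_\delta^{-1/t}$. By (6.6) and (2.2), $\pi(V_\varepsilon)\to1$. Here $\Lambda'$ is the likelihood ratio of a Gaussian shift of length
$$u'=UM_\delta^{1/2-1/\gamma}=u\,(M_\delta/N)^{1/2-1/\gamma}.$$
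By the Neyman–Pearson lemma, $\beta_\varepsilon(\alpha)\ge\Phi(T_\alpha-u')-o(1)$. Let $\varepsilon\to0$ and then $\delta\to0$.

**The case $1<\gamma<\infty$.** Choose $w$ so that $\mu=\tau=\tau_\gamma$, and put
$$k_0=(1+\delta)(W/w)^H=(1+\delta)(U/\tau)^\gamma\asymp\sqrt N,\qquad b=B\,(k_0+k_0^{2/3})^{-1/t}.$$
Include each level of $\mathcal J_\delta$ in $\mathcal S$ independently with probability $k_0/M_\delta$. With probability tending to $1$, $|\mathcal S|$ differs from $k_0$ by at most $k_0^{2/3}$. Then (6.6) gives $f_{s,q,t}(v)\le B$ and
$$f_{r,p,h}(v)\ge(1-o(1))(1+\delta)^{(1-\theta)/H}A>A .$$
Furthermore,
$$\Lambda'=\prod_{j\in\mathcal J_\delta}\Big(1+\frac{k_0}{M_\delta}\big(e^{\tau Z_j-\tau^2/2}-1\big)\Big).$$
Apply Lemma 6.1 once more, now with $n=M_\delta$. It shows that $\Lambda'$ is within $o(1)$ in $L_1(P_0)$ of the likelihood ratio of a Gaussian shift of length
$$u'=k_0M_\delta^{-1/2}(e^{\tau^2}-1)^{1/2}=(1+\delta)\,u\,(N/M_\delta)^{1/2}.$$
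We conclude as in the previous case.

**The case $\gamma=\infty$.** Let $\mathcal S$ consist of one uniformly chosen level, and take $w=W$, $b=B$. Then $\pi(V_\varepsilon)\to1$ and
$$\Lambda'=M_\delta^{-1}\sum_{j\in\mathcal J_\delta}e^{UZ_j-U^2/2}.$$
Put $T=\sqrt{2\log M_\delta}$, so that $U-T\to u$. With probability tending to $1$, all $Z_j$ are at most $T$. The sum restricted to the terms with $Z_j\le T$ has mean $\Phi(T-U)$, and its variance is at most
$$M_\delta^{-1}e^{U^2}\Phi(T-2U)\le\frac{e^{-(U-T)^2}}{2U-T}\to0.$$
Hence $\Lambda'\to\Phi(-u)$ in $P_0$-probability. By (6.4), $\beta_\varepsilon(\alpha)\ge(1-\alpha)\Phi(-u)-o(1)$.

Theorems 1, 2 and 4(1) are proved.

## 7. The case $P=\infty$: proof of Theorems 3 and 4(2)

In this section $w_j=\|v_j\|_\infty$.

### 7.1. Upper bound

Let $W=(1+\delta_0)W^*$ and put $z_j=(\sqrt{\varphi(x_j)}+\delta)\sqrt L$ for $j\in\mathcal J$. By (3.1) and the convergence of Riemann sums, we can fix $\delta$ so small that $\|(z_j)_{j\in\mathcal J}\|_H\le(1-c)W$ for small $\varepsilon$.

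**First kind error.** Put $p_j=2\Phi(-(\sigma_j+\delta/2)\sqrt L)$. Under $P_0$, the count $C_j$ is binomial with parameters $2^j$ and $p_j$. Since $2^j=B^{x_j+o(1)}$,
$$2^jp_j\le B^{2\omega_j-\delta^2/8+o(1)}. \tag{7.1}$$
By Chebyshev's inequality, $E_0\chi_\delta\le MB^{-\delta^2/16+o(1)}\to0$.

**Some level has many large coordinates.** Let $v\in V_\varepsilon$ be quiet. Write $v^{\mathcal J}=v'+v''$, where $v''$ keeps the coordinates with $|v_{jl}|>z_j$. By (5.3),
$$f_{r,p,h}(v')\le(1-c)^{1-\theta}A.$$
Lemma 5.2 and subadditivity then give $f_{r,p,h}(v'')\ge cA$. So there is a level $j\in\mathcal J$ with
$$2^{jr}\|v''_j\|_p\ge B^\theta\ell^{-C}.$$
Let $k\ge1$ be the number of nonzero coordinates of $v''_j$. Each of them is at most $D_j\le C\sqrt\ell$ in modulus. In case (B4), since $\theta p=q$ and $rp=sq$, this gives $k\ge\ell^{-C}B^q2^{-jsq}$. In both (B3) and (B4) we therefore have
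$$k\ge B^{y(x_j)-o(1)}. \tag{7.2}$$

**This level is detected.** Put $\Delta=\sigma_j-\sqrt{\varphi(x_j)}\ge0$. Then
$$y(x_j)-\Delta^2/2=\omega_j. \tag{7.3}$$
Indeed, write $x=x_j$ and $y=y(x_j)$. If $y\ge x/4$, then $\sigma_j=2\sqrt\varphi$ and both sides equal $2y-x/2$. If $y\le x/4$, then $\sigma_j=\sqrt{2x}$ and $\Delta=\sqrt{2y}$, so both sides vanish.

Each of the $k$ large coordinates is counted in $C_j$ with probability at least
$$\tilde p=\Phi\big((\delta/2-\Delta)\sqrt L\big).$$
The thresholds defining $p_j$ and $\tilde p$ differ by at least $\delta\sqrt L$, and $p_j\to0$. Hence $p_j=o(\tilde p)$.

If $\Delta\le\delta/4$, then $\tilde p\to1$. If $\Delta>\delta/4$, then $\Delta^2-(\Delta-\delta/2)_+^2\ge\delta^2/16$, so (7.2) and (7.3) give $k\tilde p\ge B^{\omega_j+\delta^2/32-o(1)}$. In both cases
$$k\tilde p\ge B^{\omega_j-o(1)},\qquad\frac{1-\tilde p}{k\tilde p}\to0 .$$
By Chebyshev's inequality, the large coordinates contribute at least $k\tilde p/2$ to $C_j$ with probability tending to $1$.

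Every other coordinate is counted with probability at least $p_j$. By (7.1), these coordinates contribute at least $(2^j-k)p_j-B^{\omega_j-\delta^2/32}$ with probability tending to $1$. Consequently, with probability $1-o(1)$ uniformly in $v$,
$$C_j-E_0C_j\ge k\tilde p/2-kp_j-B^{\omega_j-\delta^2/32}>B^{\omega_j-\delta^2/32}.$$
Together with Lemma 5.1, this proves Theorem 4(2) and the first assertion of Theorem 3.

### 7.2. Lower bound

Let $W=(1-\delta_0)W^*$. Put $\mathcal S=\mathcal J_\delta$ if $H<\infty$. If $H=\infty$, let $\mathcal S$ consist of the largest element of $\mathcal J_\delta$. For $j\in\mathcal S$ put
$$z_j=(1-\delta)\sqrt{\varphi(j/\ell)L}\asymp\sqrt L .$$
Fix $\delta$ so small that $\|z\|_H\ge(1+c)W$ for small $\varepsilon$.

On each level $j\in\mathcal S$ we take independent coordinates, equal to each of $\pm z_j$ with probability $k_j2^{-j-1}$ and equal to $0$ otherwise. The other levels are zero. The numbers $k_j$, chosen below, satisfy $k_j\ge B^c$. Thus, with probability tending to $1$, the number of nonzero coordinates is $k_j(1+O(\ell^{-2}))$ on all these levels at once. We work on this event.

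**The prior in case (B4).** Put $\lambda_j=z_j^H/\|z\|_H^H\asymp1/\ell$ if $H<\infty$, and $\lambda_j=1$ if $H=\infty$. Define $k_j$ by
$$2^{js}k_j^{1/q}z_j=(1-1/\ell)\,B\lambda_j^{1/t}.$$
Then $k_j=B^{y(j/\ell)+o(1)}$ and $f_{s,q,t}(v)\le B$. The case of equality in (5.2), together with (2.2), gives
$$a_j=(1+o(1))\,B^\theta\|z\|_H^{1-\theta}\lambda_j^{1/h}.$$
Since $\sum_j\lambda_j=1$, we get $f_{r,p,h}(v)>A$.

**The prior in case (B3).** Take $k_j=B^{y_0}$, where $0<y_0<\delta/4$ is so small that
$$y_0/q<s\delta\qquad\text{and}\qquad(1-\delta)\,2x\le\varphi(x,y_0)\ \text{ for }\delta\le x\le x_+ .$$
Then $b_j\le B^{1-s\delta+y_0/q+o(1)}$, so $f_{s,q,t}(v)\le B$. Also $f_{r,p,h}(v)=\|z\|_h>W=A$.

**Indistinguishability.** In both cases $\pi(V_\varepsilon)\to1$, and on each level $j\in\mathcal S$
$$2^j=B^x,\qquad k_j=B^{y+o(1)},\qquad z_j^2\le(1-\delta)\varphi(x,y)L,$$
where $(x,y)$ stays in a compact subset of $\{0<y<x/2\}$.

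The likelihood ratio of one coordinate is $1+\zeta$, where
$$\zeta=k_j2^{-j}\big(e^{-z_j^2/2}\cosh(z_jX_{jl})-1\big).$$
For every $\nu\in[1,2]$,
$$(\sqrt{1+\zeta}-1)^2\le\min(\zeta^2,|\zeta|)\le|\zeta|^\nu,\qquad|\zeta|\le k_j2^{-j}\max\big(1,e^{z_j|X_{jl}|-z_j^2/2}\big).$$
So the sum of the squared Hellinger distances over the coordinates of level $j$ is at most
$$3\cdot2^j\,(k_j2^{-j})^\nu\,e^{\nu(\nu-1)z_j^2/2}. \tag{7.4}$$
Take
$$\nu=\min\Big\{2,\ \frac{\sqrt x}{\sqrt x-\sqrt y}\Big\},$$
which is bounded away from $1$. For both branches of $\varphi$, substitution gives
$$x-\nu(x-y)+\tfrac12\nu(\nu-1)\varphi(x,y)=0 .$$
Hence (7.4) is at most $B^{-\delta\nu(\nu-1)\varphi(x,y)/2+o(1)}=O(B^{-c})$.

There are $O(\ell)$ levels, and the squared Hellinger distance is subadditive over products. So the mixture converges to $P_0$ in total variation, and (6.4) gives $\beta_\varepsilon(\alpha)\to1-\alpha$. Theorem 3 is proved.
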